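\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Orlicz and moment inequalities for log-concave variables on the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare a log-concave variable on $\mathbb{Z}$ with the geometric variable of the same maximal probability $M$. After centering, every Orlicz norm of the first is at most $5/4$ times that of the second, and $5/4$ is optimal. The set of $M\in(0,1)$ for which the constant can be taken to be $1$ consists of two disjoint intervals. We also find the maximizers of the $p$-th absolute central moment for all $p\geq1$ and all $M$. The geometric law is a maximizer for every $M$ exactly when $p\notin(2,p_0)$, where $p_0\approx2.66$ solves $2^p=2p+1$.
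\end{abstract}
\maketitle

\section{Introduction}

This article concerns how far a log-concave variable $X$ on $\mathbb{Z}$ can spread about its mean when $M(X):=\max_k\PP(X=k)$ is prescribed. Given $M\in(0,1)$, let $Z$ be geometric and $S$ symmetric Laplace with maximum $M$:
\[
\PP(Z=k)=M(1-M)^k\quad(k\geq0),\qquad
\PP(S=k)=M\Big(\frac{1-M}{1+M}\Big)^{|k|}\quad(k\in\mathbb{Z}).
\]
A Young function is a strictly increasing convex $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Its Orlicz norm is $\|W\|_\psi:=\inf\{u>0:\E\psi(|W|/u)\leq1\}$.

On the real line, among log-concave densities with a given maximum, the exponential maximizes every centered Orlicz norm. This was shown by Gaxiola, Melbourne, Pigno and Pollard \cite[Theorem 1.2]{GMPP}, reformulating work of Fradelizi \cite{Fra}. They note that their argument does not reach $\mathbb{Z}$. We ask what the passage to the lattice costs: by how much, for which $M$, and for which moments can the geometric law be beaten? The first part has the following answer.

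\begin{thm}\label{thm:54}
For $X$ log-concave on $\mathbb{Z}$ with $M(X)=M$, and any Young function $\psi$,
\[
\|X-\E X\|_\psi\leq\tfrac54\,\|Z-\E Z\|_\psi .
\]
No smaller constant works for all $\psi$ when $M=2/3$ and $X=S$.
\end{thm}

Thus the literal discrete analog of the continuous theorem is false. It is true for small $M$, but the set where it is true is not an interval.

\begin{thm}\label{thm:one}
There are constants
\[
0.248<M_1<\tfrac14<M_2<0.27<0.28<M_3<\tfrac27
\]
with the following property. For $M\in(0,1)$, the inequality $\|X-\E X\|_\psi\leq\|Z-\E Z\|_\psi$ holds for all Young functions $\psi$ and all log-concave $X$ on $\mathbb{Z}$ with $M(X)=M$ if and only if
\[
M\in(0,M_1]\cup[M_2,M_3].
\]
\end{thm}

The constants are determined by the explicit one-variable condition \eqref{eq:star}. Solving it numerically gives $M_1\approx0.2496$, $M_2\approx0.2630$ and $M_3\approx0.2825$. Only the displayed bounds are proved here.

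We turn to the moments $\sigma_p(X):=\E|X-\E X|^p$. For $p=2$, bounds of Bobkov, Marsiglietti and Melbourne \cite{BMM} and of Aravinda \cite{Ara} were sharpened to $\sigma_2(X)\leq\sigma_2(Z)$ by Jakimiuk, Murawski, Nayar and S{\l}obodianiuk \cite{JMNS}. Variance bounds beyond log-concavity appear in \cite{AAM}. The inequality $\sigma_4(X)\leq\sigma_4(Z)$ is proved in \cite{GMPP}. To our knowledge, $p=2$ and $p=4$ were the only settled exponents. The pattern they suggest breaks down between them. Let $p_0=2.6598\ldots$ be the positive root of $2^p=2p+1$.

\begin{thm}\label{thm:mom}
Let $p\geq1$ and let $X$ be log-concave on $\mathbb{Z}$ with $M(X)=M\in(0,1)$. Then
\[
\sigma_p(X)\leq\max\{\sigma_p(Z),\sigma_p(S)\}.
\]
Equality holds only if $X$ is, up to translation and reflection, one of $Z,S$ attaining the maximum. Moreover:
\begin{enumerate}
\item If $1\leq p\leq2$ or $p\geq p_0$, then $\sigma_p(Z)>\sigma_p(S)$ for every $M$.
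\item If $2<p<p_0$, there is $M^*(p)\in(\frac45,1)$ such that $\sigma_p(Z)>\sigma_p(S)$ for $M<M^*(p)$, and $\sigma_p(Z)<\sigma_p(S)$ for $M>M^*(p)$.
\end{enumerate}
\end{thm}

For instance, $p=1$ gives the sharp inequality
\[
\E|X-\E X|\leq2n(1-M)^n,\qquad n=\lfloor1/M\rfloor .
\]
A change of extremizer with the exponent also occurs in the continuous reverse H\"older inequalities of \cite{MRTT}. Here it is caused by the lattice alone.

The exponent $p_0$ is also the exact degree at which the geometric law becomes extremal in a stochastic order. Orders of fractional degree go back to Fishburn \cite{Fis}.

\begin{thm}\label{thm:frac}
Let $p\geq1$. The inequality
\[
\E\big(|X-\E X|-h\big)_+^p\leq\E\big(|Z-\E Z|-h\big)_+^p
\]
holds for all $h\geq0$, all $M\in(0,1)$ and all log-concave $X$ on $\mathbb{Z}$ with $M(X)=M$ if and only if $p\geq p_0$.
\end{thm}

On the real line the corresponding inequality already holds for $p=1$ \cite[Theorem 3.8]{GMPP}.

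Our starting point is the reduction to asymmetric Laplace variables from \cite{GMPP}, which is recalled in Section~\ref{sec:def}. On the real line these variables become more spread out as they become more skewed. On $\mathbb{Z}$ this fails, but Section~\ref{sec:lap} shows that it survives when the mean moves by a whole lattice step. Orlicz norms are treated in Section~\ref{sec:orl} and moments in Section~\ref{sec:mom}. Section~\ref{sec:maj} supplies proofs of two known lemmas.

\section{Definitions}\label{sec:def}

A variable on $\mathbb{Z}$ is log-concave if its probability function $f$ is supported on an interval and satisfies $f(k)^2\geq f(k-1)f(k+1)$. We write $X\prec_{cx}Y$ if $\E g(X)\leq\E g(Y)$ for all convex $g$. For $a\geq0$ put $q_a:=a/(1+a)$, with the convention $0^0=1$. Throughout,
\[
s:=\frac1M-1>0,\qquad q:=q_s=1-M .
\]

\begin{definition}
For $a,b\geq0$ with $a+b=s$, the asymmetric Laplace variable $X_{a,b}$ is given by
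\[
\PP(X_{a,b}=k)=Mq_a^k,\qquad \PP(X_{a,b}=-k)=Mq_b^k\qquad(k\geq0).
\]
Its mean is $\mu:=a-b=2a-s$.
\end{definition}

Thus $Z=X_{s,0}$ and $S=X_{s/2,s/2}$. We always take $a\geq b$. The following is essentially \cite[Lemma 4.3]{GMPP}.

\begin{lem}\label{lem:maj}
Let $X$ be log-concave, translated and reflected so that $\PP(X=0)=M(X)=M$ and $\E X\geq0$. Then $X\prec_{cx}X_{a,b}$ for some $a\geq b\geq0$ with $a+b=s$. The two laws coincide if $b=0$, or if $\E g(X)=\E g(X_{a,b})<\infty$ for a strictly convex $g$.
\end{lem}

\begin{lem}\label{lem:orl}
Let $W,W'\geq0$ be integrable with $\E W'>0$. Then $\|W\|_\psi\leq\|W'\|_\psi$ for all Young functions $\psi$ if and only if $\E(W-c)_+\leq\E(W'-c)_+$ for all $c\geq0$.
\end{lem}

We will also use that
\begin{equation}\label{eq:mono}
a\mapsto q_a^{2a+1}\ \text{is increasing, with values }\tfrac19,\ \tfrac18,\ \tfrac{32}{243}\ \text{at }a=\tfrac12,\ 1,\ 2.
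\end{equation}
Indeed, $-\log q_a^{2a+1}=2\operatorname{artanh}(x)/x$ with $x=1/(2a+1)$.

\section{Asymmetric Laplace variables}\label{sec:lap}

In view of Lemma~\ref{lem:orl} we study
\[
\varphi_{a,b}(c):=(1+s)\,\E\big(|X_{a,b}-\mu|-c\big)_+,\qquad \varphi_Z:=\varphi_{s,0}.
\]
For $y=k+\theta\geq0$, with $k$ an integer and $0\leq\theta<1$, define
\begin{align*}
U_a(y)&:=\sum_{j\geq1}q_a^j(j-y)_+=aq_a^k(1+a+k-y),\\
R_a(y)&:=(1-\theta)(k+1)q_a^k+\theta kq_a^{k+1}.
\end{align*}
The function $U_a$ interpolates $a(1+a)q_a^y$ linearly between the integers. Hence it is the maximum of its affine pieces, it satisfies $U_a(y)\geq a(1+a)q_a^y$, and $U_a(y+1)=q_aU_a(y)$. The function $R_a(y)$ is nonnegative and nondecreasing in $a$, and it equals $1-y$ for $y<1$.

\begin{lem}
Off the integers, $(\partial_a+2\partial_y)U_a(y)=R_a(y)$. Furthermore,
\begin{equation}\label{eq:phi}
\varphi_{a,b}(c)=U_a(c+\mu)+\begin{cases}U_b(c-\mu),&c\geq\mu,\\ U_a(\mu-c)-(1+s)c,&c\leq\mu.\end{cases}
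\end{equation}
With $s$ and $c$ fixed, this is continuous and piecewise smooth in $a$, and
\begin{equation}\label{eq:der}
\frac{d}{da}\varphi_{a,s-a}(c)=R_a(c+\mu)+\begin{cases}-R_b(c-\mu),&c>\mu,\\ R_a(\mu-c),&c<\mu.\end{cases}
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from $\frac{d}{da}(aq_a^k)=(k+1)q_a^k-kq_a^{k+1}$. Formula \eqref{eq:phi} comes from summing the two tails. When $c\leq\mu$, use
\[
\E(\mu-c-X_{a,b})_+=\E(X_{a,b}-\mu+c)_+-c .
\]
Since $d\mu/da=2$ and $db/da=-1$, \eqref{eq:der} follows.
\end{proof}

In particular,
\begin{equation}\label{eq:small}
\varphi_{a,b}(c)\leq\varphi_Z(c)\qquad\text{for }c\leq\mu .
\end{equation}
For $c>\mu$ the derivative \eqref{eq:der} oscillates and can be negative. The next lemma controls it over a full period.

\begin{lem}\label{lem:shift}
If $y\geq1$ or $a\geq\frac12$, then $R_{a+1/2}(y+1)\geq R_a(y)$.
\end{lem}

\begin{proof}
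For $y<1$ it suffices that $2q_{a+1/2}\geq1$, which holds for $a\geq\frac12$.

Let $y\geq1$ and $a>0$. For an integer $m\geq2$, apply the AM--GM inequality to the $m$ numbers $\sqrt{ma},\sqrt{ma},a,\dots,a$:
\[
(ma^{m-1})^{1/m}\leq a+2\sqrt{a/m}-2a/m\leq a+\tfrac12 .
\]
The geometric mean is superadditive, so
\[
\Big(1+\frac1m\Big)\Big(1+\frac1a\Big)^{m-1}\geq\Big(1+\frac1{a+1/2}\Big)^m .
\]
This says $(m+1)q_{a+1/2}^m\geq mq_a^{m-1}$. The case $m=k+1$ compares the coefficients of $1-\theta$ in the claim. The case $m=k+2$ compares those of $\theta$, because $(k+1)(k+2)\geq k(k+3)$.
\end{proof}

Our substitute for the continuous monotonicity \cite[Corollary 3.7]{GMPP} is the following.

\begin{prop}\label{prop:step}
If $a\geq b\geq\frac12$, then $\varphi_{a,b}\leq\varphi_{a+1/2,\,b-1/2}$.
\end{prop}

\begin{proof}
Put $V_\alpha(y):=U_{\alpha+1/2}(y+1)-U_\alpha(y)$. By Lemma~\ref{lem:shift}, $V$ is nondecreasing in the direction $(1,2)$ of the $(\alpha,y)$ quadrant, outside the box $B=\{\alpha<\frac12,\ y<1\}$. The formula for $U$ gives
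\begin{equation}\label{eq:V}
V_\alpha(y)=\frac14+\frac{(2\alpha-1)y}{4\alpha+6},\qquad V_{1/2}(1+y)=\frac14-\frac y{12}\qquad(0\leq y\leq1).
\end{equation}
For $c\leq\mu$ the claim follows from \eqref{eq:der}. Let $c>\mu$, and write $y=c+\mu$ and $z=c-\mu$.

Suppose $z<1$. Integrate \eqref{eq:der} from $a$ to $a+\frac12$. The first term contributes $V_a(y)$, and the second at least $-\frac12\int_0^z(1-u)\,du\geq-\frac14$. So we need $V_a(y)\geq\frac14$. For $y\leq1$ this is \eqref{eq:V}. For $y>1$, move backwards in the direction $(1,2)$ to a point $(\alpha,1)$. Since $y-2a=z-2b<0$, we have $\alpha>\frac12$, and so $V_a(y)\geq V_\alpha(1)\geq\frac14$.

Suppose $z\geq1$, and set $(\beta,x)=(b-\frac12,z-1)$. By \eqref{eq:phi}, the claim is $V_a(y)\geq V_\beta(x)$. The segment from $(\beta,x)$ to $(a,y)$ has direction $(1,2)$, so we are done unless $(\beta,x)\in B$. In that case the segment passes through $(\frac12,1+\eta)$, where $\eta=x-2\beta\in(-1,1)$. As $x(1-2\beta)\geq\eta_+$, \eqref{eq:V} gives
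\[
V_\beta(x)\leq\tfrac14-\tfrac1{12}\eta_+=V_{1/2}(1+\eta)\leq V_a(y).\qedhere
\]
\end{proof}

\section{Orlicz norms}\label{sec:orl}

By Lemma~\ref{lem:maj} and repeated use of Proposition~\ref{prop:step}, upper bounds in this section need only be proved for $X_{a,b}$ with $0<b\leq\frac12$ and $a\geq b$. Set
\[
L(c):=\frac{U_s(s+c)}s=\max_{k\geq0}\,q^k(1+k-c)\geq(1+s)q^{s+c}.
\]
Keeping only the atom at $0$ in the left tail of $Z$, we get
\begin{equation}\label{eq:Zlow}
\varphi_Z(c)\geq sL(c)+(s-c)_+ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:54}]
Write $c'=5c/4$. By Lemma~\ref{lem:orl} we must show $\varphi_{a,b}(c')\leq\frac54\varphi_Z(c)$. By \eqref{eq:small} we may assume $c'>\mu$.

First let $c'+\mu\leq1$. Then $\mu\leq\frac12$ and $s\leq\frac32$, and \eqref{eq:phi} gives
\[
\varphi_{a,b}(c')=s(1-c')+2ab\leq s\big(1+\tfrac s2-c'\big).
\]
By \eqref{eq:Zlow}, $\varphi_Z(c)$ is at least $s(1-c)$, and also at least $sq(2-c)+q(s-c)=s(3q-c)$. This suffices, because $1+\frac s2\leq\frac54$ for $s\leq\frac12$, and $1+\frac s2\leq\frac{15}4q$ for $\frac12\leq s\leq4$.

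Now let $c'+\mu>1$. For some $k\geq1$ and $j\geq0$,
\[
\varphi_{a,b}(c')=aq_a^k(1+k+b-c')+bq_b^j(1+j+a-c'),
\]
and both terms are positive. Since $b\leq(1+k)/4$, the first is at most $\frac54(aq_a/q)L(c)$. With $\gamma:=1+q_a/s$ we have $aq_a/q+b\gamma=s$. By \eqref{eq:Zlow} it remains to prove
\begin{equation}\label{eq:left}
bq_b^j(1+j+a-c')\leq\tfrac54\big[b\gamma L(c)+(s-c)_+\big].
\end{equation}

\emph{The case $j=0$.} As a function of $c$, the right side minus the left has slope
\[
\tfrac54\big[b-b\gamma q^{\lfloor s+c\rfloor}-1_{\{c<s\}}\big].
\]
We have $\gamma>1$ and $\gamma q\leq1-(1+s)^{-2}$. So the difference is smallest at $c=\max\{s,1-s\}$.

If $s\leq\frac12$, then $L(1-s)=s$, and \eqref{eq:left} at this point reads $a-\frac14\leq\frac54q_a$. This holds since $a\leq\frac12$.

If $s\geq\frac12$, we need $1-b-\frac s4\leq\frac54\gamma L(s)$. Here $\gamma\geq1+\frac1{2+s}$, since $a\geq s/2$. Also $L(s)\geq\frac12$: for $s\leq1$ use $L(s)\geq q(2-s)$, and for $s\geq1$ use $L(s)\geq\frac{(1+s)^2}sq^{2s+1}$ and \eqref{eq:mono}. So it is enough that $\frac s4+\frac5{8(2+s)}\geq\frac38$. The left side is increasing in $s$, and equality holds at $s=\frac12$.

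\emph{The case $j\geq1$.} Put $A=\frac45(1+j+a)$. We show $q_b^j(A-c)\leq L(c)$, which implies \eqref{eq:left}. If $a\leq\frac12$, then $A\leq1+j$ and this is clear.

Let $a>\frac12$ and $\lambda=-\log q\leq\log3$. Since $(A-c)e^{\lambda c}\leq e^{\lambda A-1}/\lambda$, it suffices to show
\[
q_b^j\,e^{\lambda(A+s)}\leq e\lambda(1+s).
\]
The left side decreases in $j$, because $q_b\leq q$. For $j=1$ we have $A+s\leq(2s+1)+(\frac12-b)$. The function $q_b3^{1/2-b}$ increases on $(0,\frac12]$ to $\frac13$. Hence the left side is at most $\frac13q^{-(2s+1)}$. By \eqref{eq:mono} this is at most $\frac83$ when $s\geq1$, where the right side is at least $e$. It is at most $3$ when $\frac12<s\leq1$, where the right side is at least $2e\log2>3$. This proves the inequality.

For sharpness take $s=\frac12$, and suppose the inequality holds for $X=S$ and all $\psi$ with a constant $C$. Lemma~\ref{lem:orl} gives
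\[
\tfrac12\big(\tfrac54-\tfrac C2\big)\leq\varphi_{1/4,1/4}\big(\tfrac C2\big)\leq C\varphi_Z\big(\tfrac12\big)=\tfrac C4,
\]
so $C\geq\frac54$.
\end{proof}

We now ask when the constant is $1$. Let $t(a):=U_a(2a)$. Then $\varphi_{a,b}(s)=t(a)+t(b)$, and $t(b)=b(1-b)$ for $b\leq\frac12$. A necessary condition is therefore
\begin{equation}\label{eq:star}
t(s)-t(s-b)\geq b(1-b)\qquad\text{for all }0\leq b\leq\min\{\tfrac12,\tfrac s2\}.
\end{equation}

\begin{prop}\label{prop:crit}
If $s\geq\frac52$ and \eqref{eq:star} holds, then $\varphi_{a,b}\leq\varphi_Z$ whenever $a+b=s$.
\end{prop}

\begin{proof}
We may assume $0<b\leq\frac12$, so that $a\geq2$ and $\mu<s\leq\mu+1$. Let $D=\varphi_Z-\varphi_{a,b}$. We know that $D\geq0$ on $[0,\mu]$ and that $D(s)\geq0$.

For almost every $c\in(\mu,\mu+1)$, with $k=\lfloor c+s\rfloor$,
\[
D'(c)=aq_a^{\lfloor c+\mu\rfloor}+b-sq^k-1_{\{c<s\}},\qquad\lfloor c+\mu\rfloor\in\{k-1,k\}.
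\]
If $c<s$, then $D'\leq aq_a^{k-1}-aq_a^k+b-1=q_a^k+b-1$. This is nonpositive, since $k>2a-1\geq a$ gives $q_a^k\leq\frac12$. If $c>s$, then $D'\geq b-(sq^k-aq_a^k)\geq0$, since $\frac d{da}(aq_a^k)\leq1$. Hence $D\geq0$ on $[0,\mu+1]$.

For $c\geq s$, \eqref{eq:phi} gives $D(c+1)\geq qD(c)$. So only the interval $[\mu+1,s+1]$ remains, and $D\geq0$ at both of its endpoints. On this interval $D$ is concave between the kinks of $\varphi_Z$. Thus it suffices to consider $c=m+1-s$ with $m$ an integer and $2a<m<2s$. At such a point,
\[
\varphi_Z(c)=s^2q^m,\qquad\varphi_{a,b}(c)\leq a(a+2b)q_a^m+b^2 .
\]
We have $s^2=a(a+2b)+b^2$ and $q/q_a=1+\frac b{a(1+s)}$. Bernoulli's inequality then gives
\[
\frac{D(c)}{b^2}\geq q_a^m\Big(\frac{m(a+2b)}{b(1+s)}+1\Big)-1\geq\frac{32}{243}\Big(5\cdot\frac{10}7+1\Big)-1>0 .
\]
Here we used $5\leq m\leq2a+1$, \eqref{eq:mono}, and $\frac{a+2b}{b(1+s)}\geq\frac{2s}{1+s}\geq\frac{10}7$.
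\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We solve \eqref{eq:star}. On $[\frac k2,\frac{k+1}2]$ we have $t(a)=aq_a^k(1+k-a)$ and
\[
t''(a)=\frac{q_a^k}{1+a}\Big(\frac{k(k+1)(1+k-a)}{a(1+a)}-2(k+1+a)\Big)<0,
\]
because $k\leq2a$. So $t'(a)=R_a(2a)$ strictly decreases on this interval, from $(k+1)(\frac k{k+2})^k$ to $k(\frac{k+1}{k+3})^{k+1}$. The values we need are as follows.
\begin{itemize}
\item For $k=0,\dots,4$ the initial values are $1,\frac23,\frac34,\frac{108}{125},\frac{80}{81}$. For $k=4$ the final value is $4(\frac57)^5>0.74$.
\item For $k=5$ the final value is $5(\frac34)^6\in(0.88,1)$, while $t'(\frac{11}4)=\frac{29}6(\frac{11}{15})^5>1$. Let $s_2\in(\frac{11}4,3)$ be the point where $t'=1$.
\item For $k=6$ the final value is $6(\frac79)^7>1$. By Lemma~\ref{lem:shift}, $t'>1$ on all of $(3,\infty)$.
\end{itemize}
Letting $b\to0$ in \eqref{eq:star} shows that the left derivative of $t$ at $s$ must be at least $1$. Hence \eqref{eq:star} fails for $s\in(0,\frac52]\cup(s_2,3]$.

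Suppose \eqref{eq:star} holds at some $s\geq\frac52$, and $t'\geq1$ on $[s,s+d]$. Then it holds at $s+d$. This is clear for $b\leq d$, and for $b>d$ we have
\[
t(s+d)-t(s+d-b)\geq d+(b-d)(1-b+d)\geq b(1-b).
\]

Next let $s_0\geq\frac52$, and suppose $t'\geq1-4d$ on $[s_0-\frac12,s_0]$ and $t'\geq1$ on $[s_0,s_0+d]$. Then \eqref{eq:star} holds at $s=s_0+d$, since for $b>d$
\[
t(s)-t(s-b)-b(1-b)\geq b^2-4d(b-d)\geq0 .
\]
This applies with $(s_0,d)=(2.5,\,0.07)$ and with $(s_0,d)=(3,\,0.03)$.

Condition \eqref{eq:star} is closed in $s$. Therefore its solution set is $[s_1,s_2]\cup[s_3,\infty)$, with $2.5<s_1\leq2.57$ and $3<s_3\leq3.03$. By Proposition~\ref{prop:crit} and Lemmas~\ref{lem:maj} and~\ref{lem:orl}, the theorem holds with $M_i=1/(1+s_{4-i})$.
\end{proof}

\section{Central moments}\label{sec:mom}

Fix $s$ and put $F(a):=(1+s)\sigma_p(X_{a,s-a})$ for $s/2\leq a\leq s$. By Lemma~\ref{lem:maj}, Theorem~\ref{thm:mom} and its equality cases reduce to finding the maximizers of $F$. The kernels below are bounded and decay exponentially at $+\infty$, which justifies differentiating under the integral sign.

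\begin{prop}\label{prop:low}
For $1\leq p\leq2$, $F$ is strictly increasing.
\end{prop}

\begin{proof}
For $p=1$, \eqref{eq:der} gives $F'=2R_a(\mu)>0$ almost everywhere. For $p>1$ we have $F=p(p-1)\int_0^\infty c^{p-2}\varphi_{a,b}(c)\,dc$. So by \eqref{eq:der},
\[
F'=p(p-1)\int_0^\infty\Big(|y-\mu|^{p-2}R_a(y)-(y+\mu)^{p-2}R_b(y)\Big)dy .
\]
This is positive for $\mu>0$, because $p\leq2$ and $R_a\geq R_b$, strictly so on $(1,\infty)$.
\end{proof}

For $p>2$ we use the second derivative. For $a>0$ and $y\geq0$ let
\[
T_a(y):=\int_y^\infty R_a(u)\,du,\qquad\kappa_a(y):=\partial_aT_a(y)-2R_a(y).
\]
For $y<0$ put $\kappa_a(y):=\partial_aT_a(0)=1+2a$. Summing geometric series gives $T_a(k)=\frac12q_a^k\big(1+2a+2a^2+k(1+2a)\big)$, and from this
\begin{equation}\label{eq:kappa}
\kappa_a(k+\theta)=q_a^k\bigg[\frac{k(k+1)(1+a-\theta)^2}{2a(1+a)^2}+\frac{k(k-1+4\theta)}{2(1+a)}+2a+2\theta-1\bigg].
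\end{equation}
We need three consequences:
\begin{equation}\label{eq:kprop}
\begin{aligned}
\kappa_a(y)&=2a+2y-1&&\text{for }0\leq y<1,\\
\kappa_a(y)&\geq(2-y)^2-2a&&\text{for }1\leq y<2,\\
\kappa_a(y)&>0&&\text{for }y\geq1.
\end{aligned}
\end{equation}
For the second, take $k=1$. The first term of \eqref{eq:kappa} contributes at least $(1-\theta)^2/(1+a)$, and the others at least $-q_a$. For the third, either $2a+2\theta\geq1$, or the first term in the bracket is at least $(1-\theta)^2/a>2$.

Now consider $\int_c^\infty\varphi_{a,b}=\frac{1+s}2\,\E(|X_{a,b}-\mu|-c)_+^2$. By \eqref{eq:der}, its derivative in $a$ is
\[
T_a(c+\mu)-T_b\big((c-\mu)_+\big)+T_a(0)-T_a\big((\mu-c)_+\big).
\]
This is continuous in $a$ and vanishes at $\mu=0$. Its derivative in $a$ is
\begin{equation}\label{eq:K}
K(c)=\kappa_a(c+\mu)+\kappa_b(c-\mu)+1_{\{c<\mu\}}\big(1+2a-\kappa_a(\mu-c)\big).
\end{equation}
The last term is nonnegative, since $R_a\geq0$ and $\partial_aR_a\geq0$. Write $r=p-2$ and $C_p=p(p-1)(p-2)$. Since $x^p=\frac12C_p\int_0^\infty c^{r-1}(x-c)_+^2\,dc$, we obtain
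\begin{equation}\label{eq:F2}
F'(s/2)=0,\qquad F''=C_p\int_0^\infty c^{r-1}K(c)\,dc .
\end{equation}

The exponent $p_0$ enters through the next lemma.

\begin{lem}\label{lem:J}
If $r\geq r_0:=p_0-2$, then for all $a>0$ and $h\in\mathbb{R}$,
\[
J_a(h):=\int_h^\infty(y-h)^{r-1}\kappa_a(y)\,dy>0 .
\]
\end{lem}

\begin{proof}
For $r>r_0$, the function $(y-h)_+^{r-1}$ is a positive multiple of
\[
\int_h^\infty(h'-h)^{r-r_0-1}(y-h')_+^{r_0-1}\,dh' .
\]
So we may take $r=r_0$. Evaluating $2^p-2p-1$ at $\frac52$ and $\frac83$ shows $\frac12<r_0<\frac23$. Let $\rho(y)=2y-1$ on $[0,1)$ and $\rho(y)=(2-y)^2$ on $[1,2]$. Then
\begin{equation}\label{eq:rho}
\int_0^2y^{r-1}\rho(y)\,dy=\frac{2(2^p-2p-1)}{C_p}=0 .
\end{equation}
We use \eqref{eq:kprop} in four ranges of $h$.

\emph{$h\leq0$.} We have $\kappa_a\geq\rho+2a$ on $[0,1)$, $\kappa_a\geq\rho-2a$ on $[1,2]$, and $\kappa_a>0$ elsewhere. The weight $w(y)=(y-h)^{r-1}$ is decreasing, so the terms $\pm2a$ have a nonnegative total. The ratio $w(y)/y^{r-1}$ is nondecreasing, and $\rho$ changes sign once, from negative to positive. So \eqref{eq:rho} gives $\int_0^2w\rho\geq0$.

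\emph{$0<h\leq\frac14$.} We have $\kappa_a(h+y)=\rho(y)+2(a+h)$ for $0\leq y<1-h$, and $\kappa_a(h+y)\geq\rho(y)-2(a+h)$ for $1-h\leq y\leq2$. By \eqref{eq:rho},
\[
J_a(h)\geq\frac{2(a+h)}r\big(2(1-h)^r-2^r\big).
\]
This is positive, since $(2/(1-h))^r\leq(8/3)^{2/3}<2$.

\emph{$\frac14<h<\frac12$.} Here
\[
J_a(h)\geq\int_0^{1-h}y^{r-1}(2y+2h-1)\,dy=\frac{(1-h)^r(r+2h-1)}{r(r+1)}>0 .
\]

\emph{$h\geq\frac12$.} The integrand is positive.
\end{proof}

\begin{prop}\label{prop:high}
For $p\geq p_0$ and $h\geq0$, the function $a\mapsto\E(|X_{a,s-a}-\mu|-h)_+^p$ is strictly increasing on $[s/2,s]$.
\end{prop}

\begin{proof}
After multiplication by $1+s$, this function satisfies \eqref{eq:F2} with the weight $c^{r-1}$ replaced by $(c-h)^{r-1}1_{\{c>h\}}$. By \eqref{eq:K} and Lemma~\ref{lem:J}, its second derivative is at least $C_p\big(J_a(h+\mu)+J_b(h-\mu)\big)>0$.
\end{proof}

It remains to treat the exponents between $2$ and $p_0$.

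\begin{prop}\label{prop:mid}
Let $2<p<p_0$. Then $F$ attains its maximum only at endpoints of $[s/2,s]$. Moreover, there is $s^*\in(0,\frac14)$ such that $F(s)-F(s/2)$ has the sign of $s-s^*$.
\end{prop}

\begin{proof}
\emph{Step 1: $F''>0$ if $\mu\geq\frac14$ or $s\geq1$.} Suppose $\mu\geq\frac14$. Then $a\geq\frac14$ and $\kappa_a(c+\mu)\geq0$. So $K\geq1$ on $(0,\mu)$, and $K(c)\geq-(1-2(c-\mu))_+$ on $(\mu,\infty)$. The latter bound has integral $-\frac14$, and $c^{r-1}$ is strictly decreasing. Hence $F''>0$.

Suppose $\mu<\frac14$. Then \eqref{eq:kprop} and \eqref{eq:K} give $K(c)=2s-2+4c+4\cdot1_{\{c<\mu\}}$ for $c<1-\mu$, and $K(c)>0$ for larger $c$. Thus
\begin{equation}\label{eq:Klow}
K(c)\geq4\cdot1_{\{c<\mu\}}-(2-2s-4c)_+\qquad(\mu<\tfrac14),
\end{equation}
and $F''>0$ if $s\geq1$.

\emph{Step 2: for fixed $s<1$, $F''$ is strictly increasing in $\mu$ while $\mu\leq\frac14$.} Let $\psi(x)=x^p$ and $H(\alpha,x)=\sum_{k\geq1}q_\alpha^k\,\psi(k-1+x)$. For $\mu<1$,
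\begin{equation}\label{eq:series}
F=\psi(\mu)+H(a,1-\mu)+H(b,1+\mu)=\psi(\mu)+u(a)+u(b),
\end{equation}
where $u(\alpha)=H(\alpha,1+s-2\alpha)$. Let $N_j$ be a sum of $j$ independent geometric variables with mean $\alpha$, and let $\Delta g(x)=g(x+1)-g(x)$. We have
\[
\sum_{k\geq1}q_\alpha^kz^{k-1}=\frac{\alpha}{1-\alpha(z-1)},\qquad\E z^{N_j}=\frac1{(1-\alpha(z-1))^{j}} .
\]
Differentiating in $\alpha$ and comparing coefficients gives
\[
H=\alpha\,\E\psi(N_1+x),\qquad\partial_\alpha^jH=j!\,\E\Delta^{j-1}\psi(N_{j+1}+x)\quad(j\geq1).
\]
Therefore, with $x=1+s-2\alpha$,
\begin{align*}
u^{(4)}(\alpha)={}&24\,\E\Delta^3\psi(N_5+x)-48\,\E\Delta^2\psi'(N_4+x)+48\,\E\Delta\psi''(N_3+x)\\
&-32\,\E\psi'''(N_2+x)+16\alpha\,\E\psi^{(4)}(N_1+x).
\end{align*}
Here $\psi'''(x)=C_px^{-\nu}$ with $\nu=3-p\in(0,1)$, which is positive and decreasing. Also $\Delta g(x)$ is the average of $g'$ over $[x,x+1]$. So the first term is positive, and the sum of the next two is nonnegative. This leaves
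\[
u^{(4)}(\alpha)\geq-C_px^{-\nu}(32+16\alpha\nu/x).
\]
By \eqref{eq:series}, $F'''=8\psi'''(\mu)+\mu\,u^{(4)}(\alpha)$ for some $\alpha\in(b,a)$. At this point $\alpha<1$ and $x\geq\frac34\geq3\mu$. Hence
\[
F'''\geq8C_p\,\mu^{-\nu}\Big(1-3^{-\nu}\big(1+\tfrac23\nu\big)\Big)>0 .
\]

By Steps 1 and 2, $F''$ is first negative and then positive, where either phase may be absent. Since $F'(s/2)=0$, the first assertion follows.

\emph{Step 3: the endpoints.} By Taylor's formula,
\[
G(s):=\frac{F(s)-F(s/2)}{s^2}=\frac1{4s^2}\int_0^s(s-\mu)F''\,d\mu=\frac14\int_0^1(1-v)\,F''\big|_{\mu=vs}\,dv .
\]
Let $s\geq\frac14$. For $\mu<\frac14$, \eqref{eq:Klow} gives
\[
\frac{rF''}{C_p}\geq f(\mu):=4\mu^r-\frac{3\,(3/8)^r}{2(r+1)} .
\]
The inequality $\int_0^{1/4}(\frac14-\mu)f\,d\mu>0$ is equivalent to $(r+2)(\frac32)^r<\frac{16}3$, which holds for $r<1$. Since $f$ is increasing, also $\int_0^{1/4}f\,d\mu>0$. Writing $s-\mu=(\frac14-\mu)+(s-\frac14)$ and using Step 1, we get $G(s)>0$.

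Let $s\leq\frac14$, and put $Q=(\partial_\alpha-2\partial_x)^2H$. By \eqref{eq:series},
\[
F''=4\psi''(\mu)+Q\big(\tfrac{s+\mu}2,1-\mu\big)+Q\big(\tfrac{s-\mu}2,1+\mu\big).
\]
As $\psi''$ is increasing,
\begin{align*}
\partial_\alpha Q&=6\,\E\Delta^2\psi(N_4+x)-8\,\E\Delta\psi'(N_3+x)+4\,\E\psi''(N_2+x)\\
&\geq4\,\E\psi''(N_2+x)-2\,\E\Delta\psi'(N_3+x).
\end{align*}
The function $\psi''$ is also concave, and $\alpha+\frac12\leq\frac34\leq x$. So Jensen's inequality gives
\[
\E\Delta\psi'(N_3+x)\leq\E\psi''\big(N_2+x+\alpha+\tfrac12\big)\leq2^r\,\E\psi''(N_2+x).
\]
Thus $\partial_\alpha Q\geq0$, and $F''$ is nondecreasing in $s$ for fixed $\mu$. Together with Step 2, this shows that $G$ is strictly increasing on $(0,\frac14]$. Finally,
\[
G(0+)=\tfrac14Q(0,1)=\tfrac12(2^p-2p-1)<0 .
\]
So the continuous function $G$ has exactly one zero, and it lies in $(0,\frac14)$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:mom} and~\ref{thm:frac}]
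Theorem~\ref{thm:mom} follows from Lemma~\ref{lem:maj} and Propositions~\ref{prop:low}, \ref{prop:high} (with $h=0$) and~\ref{prop:mid}, with $M^*(p)=1/(1+s^*)$. For the equality cases, $|x|^p$ is strictly convex when $p>1$, and the only maximizer of $F$ has $b=0$ when $p=1$.

For $p\geq p_0$, the inequality of Theorem~\ref{thm:frac} follows from Lemma~\ref{lem:maj} and Proposition~\ref{prop:high}. Suppose it held for some $p<p_0$, and choose $p'\in(\max\{p,2\},p_0)$. Integrating against $h^{p'-p-1}\,dh$ would give $\sigma_{p'}(S)\leq\sigma_{p'}(Z)$ for every $M$. This contradicts Theorem~\ref{thm:mom}.
\end{proof}

\section{Majorization}\label{sec:maj}

For completeness we prove the two lemmas of Section~\ref{sec:def}. The first proof is the argument of \cite{GMPP}, which rests on the classical crossing criterion of Karlin and Novikoff \cite{KN}.

\begin{proof}[Proof of Lemma~\ref{lem:maj}]
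Let $f$ and $f_{a,b}$ be the probability functions of $X$ and $X_{a,b}$. They agree at $0$, and $f_{a,b}$ is log-affine on each side of $0$. Hence $I=\{f>f_{a,b}\}\cup\{0\}$ is an interval of integers.

For $(a,b)=(s,0)$ we also have $f\geq f_{s,0}$ on the negative integers, so $f-f_{s,0}$ changes sign at most once. This gives $\E X\leq s$, with equality only if $f=f_{s,0}$. We may therefore choose $a\geq b\geq0$ with $a+b=s$ and $a-b=\E X$.

If $I$ is unbounded for this choice, then $f-f_{a,b}$ changes sign at most once, and equality of the means forces $f=f_{a,b}$. Otherwise, given a convex $g$, let $\ell$ be the affine function that agrees with $g$ at $\min I-\frac12$ and $\max I+\frac12$. Then
\[
\E g(X_{a,b})-\E g(X)=\sum_k\big(g(k)-\ell(k)\big)\big(f_{a,b}(k)-f(k)\big),
\]
and every term is nonnegative. If $g$ is strictly convex, then $g-\ell$ has no integer zeros, so the sum vanishes only when $f=f_{a,b}$.
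\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orl}]
Every Young function is a positive mixture of the functions $(x-c)_+$ with $c\geq0$. This gives one direction. Conversely, suppose $\E(W-c)_+>\E(W'-c)_+$ for some $c$. Take $\psi(x)=A\big((x-c)_++\varepsilon x\big)$, with $\varepsilon>0$ small and $A$ chosen so that $\E\psi(W')=1$. Then $\E\psi(W)>1$, and so $\|W\|_\psi>1=\|W'\|_\psi$.
\end{proof}

\end{document}
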